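# Why Adaptively Collected Data Almost Always Obey the Central Limit Theorem and How to Remove the Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit experiments bias sample means downward and can invalidate classical confidence intervals. Validity is usually established one algorithm at a time, by analyzing its dynamics. We treat at once every procedure that satisfies the two conditions, *Exploit* and *IIO*, under which Nie, Tian, Taylor and Zou proved that the bias is negative. First, this bias is the only obstacle to normality. For arbitrary rewards with three moments, the Wasserstein distance of a z-statistic from the normal law is comparable to its bias, up to the usual Berry–Esseen term. Second, the bias integrated over the parameter is small. As a result, the Wald statistic of every treatment contrast satisfies a Berry–Esseen bound of the optimal order $n^{-1/2}$ in $L^1$ over the parameter space, with a constant that does not depend on the algorithm or the horizon. Classical intervals are therefore valid outside a vanishing set of instances, even when the algorithm is unknown. Neither condition can be dropped. Finally, one random offset per arm, drawn before the experiment, removes the exceptional set.

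## 1 INTRODUCTION

An analyst who receives the log of an adaptive trial will usually report sample means and their differences, with intervals of about two standard errors. She often cannot change how the data were collected, and may not know the allocation rule. She needs to know whether those intervals can be trusted.

There are good reasons for doubt. Nie et al. (2018) showed that rules which favor promising options make every sample mean too small in expectation. Later work found non-normal limits and undercoverage under common algorithms. Yet for several particular algorithms the classical intervals are valid, at least when the best option is unique. We show that this success has a general cause, which is the same monotonicity that makes the bias negative.

**Our contributions.** We prove three results for all procedures satisfying Exploit and IIO.

1. *The bias controls the whole distribution.* The distance of a z-statistic from normality lies between its absolute bias and 33 times that bias plus a Berry–Esseen term (Theorem 1). When the sample sizes diverge, all Wald statistics are asymptotically normal in Wasserstein distance if and only if the $K$ standardized biases vanish (Theorem 2).
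2. *Classical inference is valid for almost all instances.* For any contrast, the distance from normality, integrated over the parameters, is at most of the order of the largest standard error (Theorem 3). This order is optimal, and the conclusion fails if either condition is removed (Proposition 3).
3. *Noise drawn once removes the exceptions.* With a random offset for each option, uncorrected intervals become valid uniformly over reward distributions, including at ties (Theorem 4).

Complete proofs are in the Appendix.

**Related works.** Shin et al. (2019) extended the sign result of Nie et al. They isolated the monotonicity of the sample counts that we use in Lemma 1. Covariance formulas for the bias appear there and in Bowden and Trippa (2017). These results concern expectations and give no normal approximation.

The usual route to normality is the stability condition of Lai and Wei (1982), which requires asymptotically deterministic sample sizes. It has been verified for UCB (Kalvit and Zeevi, 2021; Han et al., 2024), for Thompson Sampling with a unique best arm (Fan and Glynn, 2022), and for specially modified algorithms (Yan and Zhong, 2026; Halder et al., 2026). Han et al. and Halder et al. also give rates for their algorithms. At ties, normality can fail (Zhang et al., 2020), and MOSS and its relatives are unstable (Praharaj and Khamaru, 2025). Stability is not always necessary (Fan et al., 2024). Other approaches replace the sample mean by a different estimator (Deshpande et al., 2018; Hadad et al., 2021).

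The closest work to Theorem 1 is Wang et al. (2026). They compute the leading term of the bias for stable index algorithms, and quantify the resulting distortion of tests for tied Gaussian arms. We assume no stability, no smooth index and no particular reward law.

The closest work to Theorem 3 is Woodroofe's theory of very weak expansions (1986, 1989). It controls the *signed* coverage error averaged against a smooth prior, so overcoverage at one parameter can cancel undercoverage at another. We control the *absolute* error, which cannot be done for general designs.

Our proof uses Stein's method with one resampled coordinate, in the spirit of Chatterjee (2008). The principle that covariances control dependence between monotone functions goes back to Newman (1980). Bounding influences by integrating over a parameter is familiar from Russo (1982).

## 2 NEGATIVE BIAS IS THE ONLY OBSTACLE TO NORMALITY

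**Model of adaptive data collection.** There are $K\ge2$ distributions $F_k$, with means $\mu_k$, variances $\sigma_k^2>0$ and standardized third moments $\rho_k=\mathbb E|X_k-\mu_k|^3/\sigma_k^3<\infty$. The procedure first takes $n_0\ge1$ samples from each. It then continues until it has $T$ samples in total.

The history $\Lambda$ consists of the lists $\Lambda^{(k)}$ of samples from each distribution, and $\Lambda^{(-k)}$ omits the $k$-th list. In each round the procedure selects $k$ with probability $p_k(\Lambda)$ and receives a fresh sample from $F_k$. The functions $p_k$ are defined on all real-valued histories. They may depend on $T$ and on a seed drawn before the experiment. The following conditions, due to Nie et al., are required for each value of that seed.

**Definition 1 (Exploit).** For each $k$, $p_k(\Lambda)$ depends on $\Lambda^{(k)}$ only through its length and its sample mean, and is nondecreasing in that mean.

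**Definition 2 (Independence of Irrelevant Options, IIO).** For each $k$ there is a probability vector $\gamma^k(\Lambda^{(-k)})$ such that $p_j(\Lambda)=(1-p_k(\Lambda))\,\gamma^k_j(\Lambda^{(-k)})$ for all $j\ne k$.

**Proposition 1.** *Let $I_k$ be any function of the count and sample mean of distribution $k$ that is nondecreasing in the mean. Selecting the largest $I_k$, with ties broken in a fixed order, satisfies both conditions. So does selecting with $p_k\propto e^{I_k}$. When $K=2$, IIO always holds.*

**Examples.** For every $K$, this covers Greedy, lil' UCB, MOSS, horizon-tuned UCB and KL-UCB, and their versions with Gumbel noise of fixed scale. For $K=2$ it also covers UCB1, $\epsilon$-Greedy, and Gaussian or Beta–Bernoulli Thompson Sampling, with or without clipping.

For $K\ge3$ we make no claim about the last three algorithms. Although Nie et al. list two of them, they do not in general satisfy Definition 2. Under $\epsilon$-Greedy, for instance, the choice among the options other than $k$ is uniform when $k$ leads and mostly greedy otherwise.

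**Distance from normality.** Let $N_k$ and $\overline X_k$ be the final count and sample mean of distribution $k$. For $w\in\mathbb R^K\setminus\{0\}$, define

$$
Z_k=\frac{\sqrt{N_k}\,(\overline X_k-\mu_k)}{\sigma_k},\qquad b_k=\mathbb E Z_k,\qquad
W_w=\frac{\sum_k w_k(\overline X_k-\mu_k)}{\big(\sum_k w_k^2\sigma_k^2/N_k\big)^{1/2}} .
$$

We call $b_k$ the standardized bias. The choice $w=e_1-e_2$ gives the Wald statistic of a treatment effect. With $G\sim\mathcal N(0,1)$, the Wasserstein distance from normality is

$$
d(W)=\sup_{h\ 1\text{-Lipschitz}}|\mathbb Eh(W)-\mathbb Eh(G)| .
$$

We have $d(W)\to0$ exactly when $W$ converges in law to $G$ and is uniformly integrable. Also $\sup_x|\Pr[W\le x]-\Phi(x)|\le\sqrt{d(W)}$.

**Theorem 1.** *Under Exploit and IIO, for all $k$ and $T$ we have $b_k\le0$ and*

$$
|b_k|\ \le\ d(Z_k)\ \le\ 33\,|b_k|+3\rho_k\,\mathbb E\big[N_k^{-1/2}\big].
$$

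*Intuition behind the proof.* Stein's method asks how a statistic responds when one observation is redrawn. The direct response, with the sample size held fixed, gives the classical Berry–Esseen term. There is also an indirect response, because the sample size changes. The added observations are fresh, so their first-order effect averages out. What remains is bounded by a multiple of the change in $N_k^{-1/2}$.

The bias is a sum of these same changes, taken with their signs. For a general procedure the signs can cancel, and a small bias says little. Under Exploit and IIO all the signs agree, so the bias measures the entire indirect response. ∎

Thus any calculation of the bias becomes a distributional result. For example, in the setting of Wang et al. (2026), two-armed UCB1 has $|b_k|\asymp(\log T)^{-1/2}$ and $\mathbb EN_k^{-1/2}=O((\log T)^{-1/2})$ for any arm that is not uniquely optimal. Theorem 1 then gives the exact order $d(Z_k)\asymp(\log T)^{-1/2}$, without assuming Gaussian rewards.

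A contrast involves several dependent sample means with random weights. The $K$ marginal biases still decide whether it is asymptotically normal.

**Theorem 2.** *Consider any sequence of experiments satisfying Exploit and IIO, with $K$ fixed. The procedure, horizon and distributions may all vary. Suppose the $\sigma_k$ are bounded away from $0$ and $\infty$, the $\rho_k$ are bounded, and $\min_kN_k\to\infty$ in probability. Then $d(W_w)\to0$ for every fixed $w\ne0$ if and only if $b_k\to0$ for every $k$.*

## 3 THE TOTAL AMOUNT OF BIAS IS SMALL

**An example with explicit bias.** Take $K=2$, $F_k=\mathcal N(\mu_k,1)$, $n_0=n$ and $T=5n$. Let $x$ be the mean of the first $n$ samples of distribution 1. With probability $\pi(x)$ the last $3n$ draws all go to distribution 1, and otherwise they all go to distribution 2. Identity (2) below gives

$$
b_1=-\frac1{2\sqrt n}\,\frac{\partial}{\partial\mu_1}\mathbb E\,\pi\big(\mu_1+G/\sqrt n\big).\tag{1}
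$$

For $\pi(x)=\mathbf 1\{x>c\}$ this equals $-\frac12\phi(\sqrt n(\mu_1-c))$, where $\phi$ is the normal density. At $\mu_1=c$ the bias never decays. However, it is appreciable only within a few standard errors of $c$. For any nondecreasing $\pi$, the integral of $|b_1|$ over $\mu_1$ is at most $1/(2\sqrt n)$. The procedure can move the bias around the parameter space, but its total is limited. We now show that this holds in general.

**Families of instances.** For each $k$, take a nondegenerate distribution $F_k$ and its exponential tilts

$$F_{k,\theta_k}(dx)\propto e^{\theta_kx}F_k(dx).$$

Let $[\theta_k^-,\theta_k^+]$ be a compact interval in the interior of the set where the tilt is defined, and put $\Theta=\prod_k[\theta_k^-,\theta_k^+]$. This includes Gaussian, Bernoulli and Poisson rewards. Every nondegenerate distribution with a moment generating function near zero lies in such a family. The procedure is the same for all $\theta\in\Theta$.

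**Proposition 2.** *For every procedure,*

$$
\sigma_kb_k=\frac{\partial}{\partial\theta_k}\mathbb E_\theta\big[N_k^{-1/2}\big].\tag{2}
$$

*Under Exploit and IIO, with the other coordinates of $\theta$ fixed,*

$$
\int_{\theta_k^-}^{\theta_k^+}|b_k|\,\sigma_k\,d\theta_k=\mathbb E_{\theta_k^-}\big[N_k^{-1/2}\big]-\mathbb E_{\theta_k^+}\big[N_k^{-1/2}\big].\tag{3}
$$

Identity (2) is the usual score identity. It makes precise the suggestion of Nie et al. that bias comes from "consequential competition": the bias is the sensitivity of the expected standard error to the parameter. That standard error is monotone in the parameter, so it can be sensitive only on a small set.

Our main theorem carries this over to the full distribution of every contrast. Define

$$
\varepsilon=\Big(\max_k\ \sup_{\theta\in\Theta}\mathbb E_\theta[1/N_k]\Big)^{1/2}.
$$

If every distribution always receives at least $n$ samples, then $\varepsilon\le n^{-1/2}$.

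**Theorem 3.** *There is a constant $C$, depending only on $K$, the reward families and $\Theta$, such that for every procedure satisfying Exploit and IIO, every horizon $T$ and every $w\ne0$,*

$$
\int_\Theta d_\theta(W_w)\,d\theta\ \le\ C\varepsilon .
$$

*In particular, the set of $\theta$ at which $d_\theta(W_w)>\tau$ has volume at most $C\varepsilon/\tau$.*

The bound has no $\log T$ or $\log\log T$ factor, and the sample sizes may have different orders of magnitude. To obtain validity, it is enough that no option is abandoned.

**Corollary 1.** *For each $T$ take a procedure satisfying Exploit and IIO. Suppose $\min_kN_k\to\infty$ in probability at each $\theta\in\Theta$. Fix $w\ne0$, and let $\mathrm{cov}_T(\theta)$ be the probability that*

$$
\sum_kw_k\overline X_k\ \pm\ \Phi^{-1}(1-\beta/2)\Big(\sum_kw_k^2\hat\sigma_k^2/N_k\Big)^{1/2}
$$

*contains $\sum_kw_k\mu_k$, where the $\hat\sigma_k^2$ are the sample variances. Then*

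$$\int_\Theta|\mathrm{cov}_T(\theta)-(1-\beta)|\,d\theta\to0 .$$

**Sharpness.** Since $d(Z_k)\ge|b_k|$, the threshold example shows that the order $\varepsilon$ in Theorem 3 is optimal.

The mode of convergence cannot be strengthened to almost everywhere convergence along all horizons. In the threshold example, let $c=c_n$ sweep back and forth over the parameter interval in steps of $n^{-1/2}$. Then every $\mu_1$ has $|b_1|\ge\phi(1)/2$ infinitely often. Theorem 3 does give almost everywhere convergence along any sequence of horizons for which $\varepsilon$ is summable.

Finally, both conditions are needed.

**Proposition 3.** *There are procedures with unit-variance Gaussian rewards and $\min_kN_k\ge n$ for which*

$$
d(Z_1)\ \ge\ \tfrac14e^{-1/2}\,|\sin(\sqrt n\,\mu_1)|\qquad\text{for all }\mu .
$$

*One has $K=2$ and satisfies IIO. Another has $K=3$ and satisfies Exploit. For both, the integral of $d(Z_1)$ over any nondegenerate box stays bounded away from zero as $n\to\infty$.*

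## 4 A DEBIASING ALGORITHM FOR THE EXCEPTIONAL INSTANCES

The exceptional set is small, but it often contains ties, which matter for testing. An experimenter who controls the collection can avoid it by making the instance seen by the procedure random.

> **Algorithm 1 (frozen noise).** Take any procedure satisfying Exploit and IIO, and a noise level $\eta>0$.
>
> 1. **Draw offsets** $u_1,\dots,u_K$ independently and uniformly from $[0,\eta]$, once.
> 2. **Run the procedure**, showing it $X+u_k$ whenever distribution $k$ returns $X$.
> 3. **Report** the ordinary sample means and Wald intervals of the unshifted data.

Nie et al. add fresh noise in every round and then maximize a conditional likelihood. Here the noise is drawn once, and the analyst needs neither the offsets nor the selection rule. The guarantee rests on a version of (3) for shifts, which requires no density and no exponential moment.

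**Proposition 4.** *Assume Exploit and IIO. Let $b_k(u)$ be the standardized bias when $F_k$ is translated by $u$ and the other distributions are fixed. Then*

$$\int_{\mathbb R}|b_k(u)|\,du\le 3\sigma_k/\sqrt{n_0}.$$

**Theorem 4.** *Under Algorithm 1, for all distributions with finite third moments and all $T$,*

$$
|b_k|\le\frac{3\sigma_k}{\eta\sqrt{n_0}},\qquad d(Z_k)\le\frac{99\,\sigma_k/\eta+3\rho_k}{\sqrt{n_0}} .
$$

*If $n_0\to\infty$ and $\eta\sqrt{n_0}\to\infty$, then $d(W_w)\to0$ for each $w\neq0$. The convergence is uniform over procedures, horizons, and distributions whose $\sigma_k$ lie in a fixed compact subset of $(0,\infty)$ and whose $\rho_k$ are at most a fixed constant.*

One may take $n_0=\lceil\sqrt{\log T}\rceil$ and $\eta=(\log T)^{-1/8}$. The initial phase then has length $o(\log T)$, and the procedure faces an ordinary instance whose gaps are within $o(1)$ of the true ones. The cost appears at gaps smaller than $\eta$, where up to $\eta T$ of reward can be lost. Minimax regret is therefore not preserved.

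## 5 DISCUSSION

Exploitation forces the effects of individual observations on the sample size to point in one direction. This is why the bias is negative. It is also why the bias accounts for all of the non-normality beyond the classical error, and why it cannot be large on much of the parameter space.

Nie et al. asked what can be done with adaptively collected data that already exist. Under their conditions, and provided all sample sizes grow, no first-order correction is needed outside a vanishing set of instances.

Some limits remain. Theorem 3 does not certify a given instance, for which one must bound the biases in Theorem 2. It gives no convergence for procedures that abandon options after a bounded number of samples, such as Greedy with $n_0=1$. We have not optimized the constants or their dependence on $K$. It would be useful to find a weakening of IIO that excludes the examples of Proposition 3 and includes Thompson Sampling with three or more arms.

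## References

- J. Bowden and L. Trippa (2017). Unbiased estimation for response adaptive clinical trials. *Stat. Methods Med. Res.* 26.
- S. Chatterjee (2008). A new method of normal approximation. *Ann. Probab.* 36.
- L. H. Y. Chen, L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method*. Springer.
- Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. *ICML*.
- L. Fan and P. W. Glynn (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.
- Y. Fan, Y. Han, J. Lv, X. Xu and Z. Zhou (2024). Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.
- V. Hadad, D. Hirshberg, R. Zhan, S. Wager and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj and K. Khamaru (2026). Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.
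- Q. Han, K. Khamaru and C.-H. Zhang (2024). UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv preprint.
- A. Kalvit and A. Zeevi (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
- T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- C. M. Newman (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.
- X. Nie, X. Tian, J. Taylor and J. Zou (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*. arXiv:1708.01977.
- S. Praharaj and K. Khamaru (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.
- L. Russo (1982). An approximate zero-one law. *Z. Wahrsch. Verw. Gebiete* 61.
- J. Shin, A. Ramdas and A. Rinaldo (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*. arXiv:1905.11397.
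- L. Wang, Y. Chen and J. Lu (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
- M. Woodroofe (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.* 14, 1049–1067.
- M. Woodroofe (1989). Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.* 17, 1087–1102.
- S. Yan and H. Zhong (2026). Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.
- K. W. Zhang, L. Janson and S. A. Murphy (2020). Inference for batched bandits. *NeurIPS*.

## A A Stein inequality for adaptive sampling

Throughout this section we assume Exploit and IIO, fix $k$, and write $N=N_k$.

Draw all samples $X_{j,i}$ in advance and put $\xi_{j,i}=(X_{j,i}-\mu_j)/\sigma_j$. The *state* of a history is $(n,s)$, where $n_j$ is the number of samples from $j$ and $s_j=\sum_{i\le n_j}\xi_{j,i}$. The final state is $(\mathbf N,\mathbf S)$. Write

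$$
\Xi=\sum_{i\le T}\xi_{k,i},\qquad \delta_a=a^{-1/2}-(a+1)^{-1/2}\ \ge\ \tfrac12(a+1)^{-3/2}.
$$

For any procedure, neither the event $\{N<i\}$ nor the value of $N$ on that event depends on $\xi_{k,i}$. Hence

$$
b_k=\mathbb E\big[S_kN^{-1/2}\big]=\mathbb E\big[\Xi\,N^{-1/2}\big].\tag{4}
$$

**A lattice representation.** Take independent uniform seeds $U_t,U'_t$, and let $t_0=(K-1)n_0$. Let $H_{t_0}$ be the initial history of the distributions other than $k$. Given $H_t$, use $U'_t$ to choose $J_t$ from $\gamma^k(H_t)$. Append the next unused sample of $J_t$ to obtain $H_{t+1}$. This sequence does not involve the samples of $k$.

Let $\Lambda(a,t)$ consist of $H_t$ and the first $a$ samples of $k$. Start a path at $(n_0,t_0)$. From $(a,t)$, move to $(a+1,t)$ if $U_{a+t}\le p_k(\Lambda(a,t))$, and to $(a,t+1)$ otherwise. Stop when $a+t=T$. By IIO this reproduces the law of the experiment, with final history $\Lambda(N,T-N)$.

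Below, $a$ ranges over $n_0\le a<T-t_0$. Let $\mathcal O$ be the $\sigma$-field generated by all seeds and all samples of the other distributions. Let $\mathcal F_a$ be generated by all seeds, the first $a$ samples of $k$, and $H_{t_0},\dots,H_{T-a-1}$.

**Lemma 1.** *The event $\{N>a\}$ is a function of the variables generating $\mathcal F_a$. If the running means of distribution $k$ at all counts $m\ge n_0$ are weakly increased, with everything else fixed, then $N$ does not decrease and no $N_j$ with $j\ne k$ increases.*

*Proof.* We have $N>a$ exactly when the path takes a step $(a,t)\to(a+1,t)$ with $t\le T-a-1$. This is decided at points $(a',t')$ with $a'\le a$ and $t'\le T-a-1$, which proves the first claim.

For the second, run the original and modified paths together. Their first coordinates can change order only by leaving a common point. At a common point, Exploit shows that the modified path selects $k$ whenever the original does. So $N$ does not decrease. The other counts are those of $H_{T-N}$, so they do not increase. ∎

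**Lemma 2.** *Let $\xi,\xi'$ be i.i.d. with mean zero, and let $v$ be bounded and nondecreasing. Then*

$$
\mathbb E\big[|\xi|\,|v(\xi)-v(\xi')|\big]\le3\,\mathbb E[\xi\,v(\xi)].
$$

*Proof.* By integrating over the level sets of $v$, it suffices to treat $v=\mathbf 1_B$ for an upper half-line $B$. Replacing $(\xi,B)$ by $(-\xi,-B^c)$ if necessary, assume $B\subset(0,\infty)$. We may also assume $\Pr[\xi\in B]>0$.

Put $c=\mathbb E[\xi;\xi\in B]$. The left side is at most $c+\mathbb E|\xi|\Pr[\xi\in B]$. Moreover,

$$
\frac c{\Pr[\xi\in B]}\ge\mathbb E[\xi\mid\xi>0]\ge\tfrac12\mathbb E|\xi| .
$$

So the left side is at most $3c$. ∎

For a function $g$ of the state, define its drift under one more sample from $j$ by

$$
D_jg(n,s)=\mathbb E\,g(n+e_j,\ s+\xi_{j,1}e_j)-g(n,s).
$$

Taylor's formula gives, for $g$ smooth enough,

$$
|D_jg(n,s)|\le\tfrac12\sup_{x}\big|\partial_{s_j}^2g(n+e_j,s+xe_j)\big|+\int_0^1\big|\partial_{n_j}g(n+xe_j,s)\big|\,dx .\tag{5}
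$$

**Lemma 3.** *Let $g$ be twice continuously differentiable in $s_k$, with $g$ and $\partial_{s_k}g$ bounded and $|\partial^2_{s_k}g|\le An_k^{-3/2}$. Let $\kappa_a\ge0$ be integrable and $\mathcal O$-measurable. Suppose that, with $J=J_{T-a-1}$,*

$$
|D_kg|+|D_Jg|\le\kappa_a
$$

*at the state of $\Lambda(a,T-a-1)$, whatever value is substituted for $s_k$. Put $V=\sum_{a<N}\kappa_a$. Then $b_k\le0$, $\mathbb E[\Xi V]\ge0$, and*

$$
\Big|\mathbb E\big[S_k\,g(\mathbf N,\mathbf S)-N\,\partial_{s_k}g(\mathbf N,\mathbf S)\big]\Big|
\le3\,\mathbb E[\Xi V]+9A|b_k|+\tfrac32A\rho_k\,\mathbb EN^{-1/2}.
$$

*Proof.* Fix $i\le T$. Let $N^y$ and $V^y$ be the values of $N$ and $V$ when $\xi_{k,i}$ is set to $y$. The event $E_i=\{N\ge i\}$ does not depend on $y$, and off this event neither does $N^y$. Define

$$
v_i(y)=\mathbb EV^y,\qquad \ell_i(y)=-\mathbb E(N^y)^{-1/2},\qquad r_i(y)=\mathbb E\big[\mathbf 1_{E_i}(N^y)^{-3/2}\big].
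$$

By Lemma 1, $v_i$ and $\ell_i$ are bounded and nondecreasing. Since $x\mapsto x^3$ is 3-Lipschitz on $[0,1]$ and $N^y$ is monotone in $y$,

$$|r_i(y)-r_i(y')|\le3|\ell_i(y)-\ell_i(y')| .$$

Let $\xi,\xi'$ be independent copies of $\xi_{k,1}$. Using (4),

$$
\sum_i\mathbb E[\xi v_i(\xi)]=\mathbb E[\Xi V],\qquad
\sum_i\mathbb E[\xi\ell_i(\xi)]=-b_k,\qquad
\sum_i\mathbb Er_i(\xi)=\mathbb EN^{-1/2}.\tag{6}
$$

The first two sums have nonnegative terms, which proves the two sign claims.

We now separate the two roles of the $i$-th observation. For a possible count $m\ge i$, let $g_m^x$ be the value of $g$ at the state of $\Lambda(m,T-m)$ when $\xi_{k,i}$ is set to $x$. Put

$$
\Gamma_i(x,y)=\mathbb E\big[\mathbf 1_{E_i}\,g^x_{N^y}\big].
$$

Here $y$ determines the allocation and $x$ enters the statistic. The expectation to be bounded equals

$$
\sum_i\mathbb E\big[\xi\,\Gamma_i(\xi,\xi)-\partial_x\Gamma_i(\xi,\xi)\big].\tag{7}
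$$

*The indirect response.* For $y<y'$, telescoping gives

$$
\Gamma_i(x,y')-\Gamma_i(x,y)=\sum_{a\ge i}\mathbb E\big[\mathbf 1\{N^y\le a<N^{y'}\}\,(g^x_{a+1}-g^x_a)\big].
$$

The indicator is $\mathcal F_a$-measurable by Lemma 1. The histories $\Lambda(a+1,T-a-1)$ and $\Lambda(a,T-a)$ each add one sample to $\Lambda(a,T-a-1)$, from $k$ and from $J$ respectively. Given $\mathcal F_a$, those samples have laws $F_k$ and $F_J$. Thus $\mathbb E[g^x_{a+1}-g^x_a\mid\mathcal F_a]$ is a value of $D_kg-D_Jg$, and is at most $\kappa_a$ in absolute value. For every $x$ it follows that

$$
|\Gamma_i(x,y')-\Gamma_i(x,y)|\le v_i(y')-v_i(y).
$$

By Lemma 2,

$$
\big|\mathbb E[\xi\,\Gamma_i(\xi,\xi)]-\mathbb E[\xi\,\Gamma_i(\xi,\xi')]\big|\le3\,\mathbb E[\xi v_i(\xi)].\tag{8}
$$

*The direct response.* We have $|\partial_x^2\Gamma_i(x,y)|\le Ar_i(y)$. Expand around $x=0$, and use $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and independence:

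$$
\big|\mathbb E[\xi\,\Gamma_i(\xi,\xi')]-\mathbb E\,\partial_x\Gamma_i(0,\xi')\big|\le\tfrac12A\rho_k\,\mathbb Er_i(\xi).\tag{9}
$$

Finally, by $\mathbb E|\xi|\le1$ and Lemma 2 applied to $\ell_i$,

$$
\begin{aligned}
\big|\mathbb E\,\partial_x\Gamma_i(0,\xi)-\mathbb E\,\partial_x\Gamma_i(\xi,\xi)\big|
&\le A\,\mathbb E[|\xi|r_i(\xi)]\\
&\le A\,\mathbb Er_i(\xi')+A\,\mathbb E\big[|\xi|\,|r_i(\xi)-r_i(\xi')|\big]\\
&\le A\,\mathbb Er_i(\xi)+9A\,\mathbb E[\xi\ell_i(\xi)].
\end{aligned}\tag{10}
$$

Adding (8)–(10) bounds the $i$-th term of (7). Sum over $i$ using (6) and $\rho_k\ge1$. ∎

## B Proofs of the main results

In the definition of $d$ it suffices to take continuously differentiable $h$ with $|h'|\le1$. For such $h$, the Stein equation $f'(x)-xf(x)=h(x)-\mathbb Eh(G)$ has a solution with

$$|f|\le2,\qquad|f'|\le1,\qquad|f''|\le2$$

(Chen et al., 2011, Lemma 2.4). Differentiating the equation also gives $|f(x)+xf'(x)|\le3$. To bound $d(W)$, we bound $|\mathbb E[Wf(W)-f'(W)]|$ uniformly over these $f$.

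**Proof of Proposition 1.** In both rules $p_k$ is nondecreasing in $I_k$, which gives Exploit. For IIO, let $\gamma^k$ be the same rule applied to the options other than $k$. When $K=2$ there is only one such option. ∎

**Proof of Theorem 1.** Taking $h(x)=x$ gives the lower bound. For the upper bound, let $g=n_k^{-1/2}f(s_k/\sqrt{n_k})$. Then

$$S_kg-N_k\partial_{s_k}g=Z_kf(Z_k)-f'(Z_k).$$

We have $|\partial_{s_k}^2g|\le2n_k^{-3/2}$ and $|\partial_{n_k}g|\le\frac32n_k^{-3/2}$. Also $D_jg=0$ for $j\ne k$. At $n_k=a$, (5) gives

$$|D_kg|\le(a+1)^{-3/2}+3\delta_a\le5\delta_a.$$

Apply Lemma 3 with $A=2$ and $\kappa_a=5\delta_a$. Then $V=5(n_0^{-1/2}-N_k^{-1/2})$, so $\mathbb E[\Xi V]=5|b_k|$ by (4). The resulting bound is $15|b_k|+18|b_k|+3\rho_k\mathbb EN_k^{-1/2}$. ∎

**Test functions for contrasts.** As functions of the state, put

$$
z_j=\frac{s_j}{\sqrt{n_j}},\qquad
\alpha_j=\frac{w_j\sigma_j/\sqrt{n_j}}{(\sum_lw_l^2\sigma_l^2/n_l)^{1/2}},\qquad
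W=\sum_j\alpha_jz_j,\qquad g_k=\frac{\alpha_k}{\sqrt{n_k}}f(W).
$$

Then $\sum_j\alpha_j^2=1$, the value of $W$ at the final state is $W_w$, and

$$
\sum_k\big(s_kg_k-n_k\partial_{s_k}g_k\big)=\sum_k\big(\alpha_kz_kf(W)-\alpha_k^2f'(W)\big)=Wf(W)-f'(W).\tag{11}
$$

Since $\partial_{s_j}W=\alpha_j/\sqrt{n_j}$,

$$
|\partial_{s_j}^{\,r}g_k|\le2\,n_k^{-1/2}n_j^{-r/2}\qquad(r=0,1,2).\tag{12}
$$

Direct differentiation gives

$$
n_j\partial_{n_j}\frac{\alpha_k}{\sqrt{n_k}}=\frac{\alpha_k}{\sqrt{n_k}}\Big(\frac{\alpha_j^2}2-\mathbf 1\{j=k\}\Big),\qquad
n_j\partial_{n_j}W=\frac{\alpha_j^2}2W-\alpha_jz_j .
$$

When $j=k$, substitute $\alpha_kz_k=W-\sum_{l\ne k}\alpha_lz_l$. We obtain

$$
n_j\partial_{n_j}g_k=\frac{\alpha_k}{\sqrt{n_k}}\times
\begin{cases}
\frac12\alpha_j^2\,(f+Wf')-\alpha_jz_jf', & j\ne k,\\[2pt]
(\frac12\alpha_k^2-1)(f+Wf')+f'\sum_{l\ne k}\alpha_lz_l, & j=k.
\end{cases}
$$

In both cases,

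$$
|\partial_{n_j}g_k|\le n_k^{-1/2}n_j^{-1}\Big(3+\sum_{l\ne k}|\alpha_k\alpha_lz_l|\Big).\tag{13}
$$

The right side does not involve $s_k$, as Lemma 3 requires. Increasing one count by at most $1$, with $s$ fixed, multiplies each $|\alpha_k\alpha_lz_l|$ by at most $2$. So (5) gives

$$
|D_jg_k|\le n_k^{-1/2}n_j^{-1}\Big(4+2\sum_{l\ne k}|\alpha_k\alpha_lz_l|\Big).\tag{14}
$$

**Proof of Theorem 2.** Necessity follows from $|b_k|\le d(W_{e_k})$.

Conversely, suppose all $b_k\to0$. By Theorem 1, all $d(Z_k)\to0$, so the $Z_k$ are uniformly integrable along the sequence. Fix $w$, an index $k$ with $w_k\ne0$, and $L\ge1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $[-2,2]$. Define

$$
\psi=\prod_{j\ne k:\ w_j\ne0}\chi(z_j/L)\,\chi\big(n_k/(Ln_j)\big).
$$

The function $\psi g_k$ does not depend on $(n_j,s_j)$ when $w_j=0$. On its support, every other $j\ne k$ has $|z_j|\le2L$ and $n_j\ge n_k/(2L)$. By (12), (13) and the product rule, for all $j$,

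$$
|\partial_{s_j}^2(\psi g_k)|+|\partial_{n_j}(\psi g_k)|\le C_L\,n_k^{-3/2}.
$$

Here $C_L$ depends neither on $f$ nor on the position in the sequence.

By (5), Lemma 3 applies to $\psi g_k$ with $\kappa_a$ a constant multiple of $\delta_a$. Since $\psi$ does not depend on $s_k$, it gives

$$
\big|\mathbb E\big[\psi\cdot(\alpha_kZ_kf(W_w)-\alpha_k^2f'(W_w))\big]\big|\le C'_L\big(|b_k|+\rho_k\mathbb EN_k^{-1/2}\big)\to0 .
$$

If $\psi\ne1$, then either some $|Z_j|>L$, or $N_k>LN_j$ for some $j$ with $w_j\ne0$. In the second case $|\alpha_k|\le|\alpha_k/\alpha_j|\le CL^{-1/2}$, with $C$ independent of $L$. So the same expectation with $1-\psi$ in place of $\psi$ has absolute value at most

$$
\mathbb E\big[2|Z_k|+1;\ \max_j|Z_j|>L\big]+CL^{-1/2}\,\mathbb E\big[2|Z_k|+1\big].
$$

By uniform integrability, this tends to zero as $L\to\infty$, uniformly along the sequence. Sum over $k$ and use (11). ∎

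**Proof of Proposition 2.** The score for $\theta_k$ of the samples $X_{k,1},\dots,X_{k,T}$ is $\sigma_k\Xi$. Let $V$ be a function of these samples, the other distributions' samples and the seeds. Suppose its definition does not involve $\theta_k$, and $|V|$ is bounded by an integrable $\mathcal O$-measurable variable. Then differentiation under the integral gives

$$
\partial_{\theta_k}\mathbb E_\theta V=\sigma_k\,\mathbb E_\theta[\Xi V].\tag{15}
$$

Taking $V=N_k^{-1/2}$ and using (4) proves (2). Under Exploit and IIO we have $b_k\le0$, and integration gives (3). ∎

**Proof of Theorem 3.** Constants $C$ depend only on $K$, the families and $\Theta$. On $\Theta$ the variances are bounded above and below, and all standardized moments are bounded. By (11), it suffices to treat one $k$ with $w_k\ne0$.

*Step 1: controlling the other z-statistics.* For $l\ne k$ with $w_l\ne0$, put $\nu_l=aw_l^2/w_k^2$. At a state with $n_k=a$,

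$$
|\alpha_k\alpha_l|\le\min\Big(\Big|\frac{\alpha_l}{\alpha_k}\Big|,\Big|\frac{\alpha_k}{\alpha_l}\Big|\Big)\le C\min\Big(\sqrt{\frac{\nu_l}{n_l}},\sqrt{\frac{n_l}{\nu_l}}\Big).
$$

The bracket in (14) is therefore at most $CR_a$, where

$$
R_a=1+\sum_{l\ne k:\ w_l\ne0}\ \sup_{m\ge1}\ \frac{\sqrt{\nu_l}}{\max(m,\nu_l)}\Big|\sum_{i\le m}\xi_{l,i}\Big| .
$$

The Doob and Marcinkiewicz–Zygmund inequalities give

$$\Big\|\max_{m\le x}\Big|\sum_{i\le m}\xi_{l,i}\Big|\Big\|_{12}\le C\sqrt x\qquad\text{for all }x>0.$$

Split each supremum into the range $m\le\nu_l$ and the ranges $2^{r-1}\nu_l<m\le2^r\nu_l$ for $r\ge1$. Their $L^{12}$ norms are at most $C$ and $C2^{-r/2}$ respectively. Hence $\|R_a\|_{12}\le C$, uniformly in $a$ and $w$.

*Step 2: applying Lemma 3.* Let $M_a$ be the count of distribution $J=J_{T-a-1}$ in $H_{T-a-1}$. By (14), Young's inequality and $R_a\ge1$,

$$
|D_kg_k|+|D_Jg_k|\le CR_a\big(a^{-3/2}+a^{-1/2}M_a^{-1}\big)\le C\big(R_a^3a^{-3/2}+M_a^{-3/2}\big).
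$$

Take the right side as $\kappa_a$. It is $\mathcal O$-measurable and depends on neither $f$ nor $\theta_k$. We then have $V=C(V_1+V_2)$, where

$$
V_1=\sum_{a<N_k}R_a^3a^{-3/2},\qquad V_2=\sum_{a<N_k}M_a^{-3/2}.
$$

By Lemma 3 with $A=2$, and by (15), the expectation of the $k$-th term of (11) has absolute value at most

$$
C\,\partial_{\theta_k}\mathbb E_\theta[V_1+V_2]+18|b_k|+C\varepsilon ,\tag{16}
$$

uniformly in $f$. We used that the derivative is nonnegative and $\sigma_k$ is bounded below.

*Step 3: integrating over $\theta_k$.* Fix the other coordinates, and let $\mathbb E_\pm$ denote expectation at $\theta_k^\pm$. By (3), the last two terms of (16) integrate to at most $C\varepsilon$. It remains to bound $\mathbb E_+V_r-\mathbb E_-V_r$ for $r=1,2$.

The full sum $\sum_aR_a^3a^{-3/2}$ dominates $V_1$ and has the same expectation at both endpoints. Markov's inequality gives $\Pr_-[N_k\le a]\le a\varepsilon^2$. By Hölder's inequality and Step 1,

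$$
\mathbb E_+V_1-\mathbb E_-V_1\le\sum_aa^{-3/2}\,\mathbb E_-\big[R_a^3;\,N_k\le a\big]\le C\sum_{a\ge1}a^{-3/2}\min(1,a\varepsilon^2)^{3/4}\le C\varepsilon .
$$

The last inequality follows by splitting the sum at $a=\varepsilon^{-2}$.

For $V_2$, note that $a<N_k$ means $T-a-1\ge T-N_k$. These terms correspond to steps of the sequence $(H_t)$ taken from $H_{T-N_k}$ onward. The pairs $(J_{T-a-1},M_a)$ are therefore distinct, and each has the form $(j,m)$ with $m\ge N_j$. Consequently,

$$
0\le V_2\le\sum_{j\ne k}\sum_{m\ge N_j}m^{-3/2}\le3\sum_{j\ne k}N_j^{-1/2},
$$

and $\mathbb E_+V_2-\mathbb E_-V_2\le3K\varepsilon$.

Integrate over the remaining coordinates and sum over $k$. The volume bound follows from Markov's inequality. ∎

**Proof of Corollary 1.** Exponential tilts are stochastically increasing in their parameter. Applying Lemma 1 to each distribution in turn shows that $\mathbb E_\theta[1/N_k]$ is monotone in each coordinate of $\theta$. Its supremum is thus attained at one of the finitely many vertices of $\Theta$. Hence $\varepsilon\to0$.

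By Theorem 3, every sequence of horizons tending to infinity has a subsequence along which $d_\theta(W_w)\to0$ for almost every $\theta$. At each $\theta$, the strong law and $N_k\to\infty$ give $\hat\sigma_k\to\sigma_k$ in probability. Slutsky's lemma gives $\mathrm{cov}_T(\theta)\to1-\beta$ almost everywhere along the subsequence. Dominated convergence completes the proof. ∎

**Proof of Proposition 3.** In the example of Section 3,

$$\mathbb EN_1^{-1/2}=n^{-1/2}\big(1-\tfrac12\mathbb E\,\pi(\mu_1+G/\sqrt n)\big),$$

so (2) gives (1) for any $\pi$. Take $\pi(x)=\frac12(1+\cos(\sqrt n\,x))$. Then

$$\mathbb E\,\pi(\mu_1+G/\sqrt n)=\tfrac12\big(1+e^{-1/2}\cos(\sqrt n\,\mu_1)\big),$$

and $b_1=\frac14e^{-1/2}\sin(\sqrt n\,\mu_1)$. IIO holds because $K=2$.

For the second procedure take $K=3$, $n_0=n$ and $T=6n+1$. In the first adaptive round, select distribution 2 with probability $\pi(x)$, where $x$ is the current mean of distribution 1, and select distribution 3 otherwise. Give the last $3n$ draws to distribution 1 if the count of distribution 2 is $n+1$, and to distribution 3 otherwise.

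No $p_k$ depends on the values observed from $k$, so Exploit holds. The law of $N_1$ is as before, so by (2) the bias is the same. In both cases $d(Z_1)\ge|b_1|$. ∎

## C Proofs for the debiasing algorithm

**Proof of Proposition 4.** Let $B_a(u)$ be the indicator of $\{N_k>a\}$ when the samples of $k$ are translated by $u$. It is nondecreasing in $u$ by Lemma 1. Since $N_k^{-1/2}=n_0^{-1/2}-\sum_a\delta_aB_a(u)$, identity (4) gives

$$
|b_k(u)|=\sum_a\delta_a\sum_{i\le a}\mathbb E[\xi_{k,i}B_a(u)].
$$

Let $B_a^y(u)$ be this indicator with $\xi_{k,i}$ set to $y$. For independent copies $\xi,\xi'$ of $\xi_{k,i}$,

$$
\mathbb E[\xi_{k,i}B_a(u)]=\tfrac12\,\mathbb E\big[|\xi-\xi'|\,|B_a^\xi(u)-B_a^{\xi'}(u)|\big].
$$

Raising $\xi_{k,i}$ from $y$ to $y'$ raises every running mean with count at least $n_0$ by at most

$$\Delta=\frac{\sigma_k(y'-y)}{\max(i,n_0)}.$$

Lemma 1 therefore gives $B_a^y(u)\le B_a^{y'}(u)\le B_a^y(u+\Delta)$. A nondecreasing indicator differs from its translate by $\Delta$ on a set of length at most $\Delta$. Since $\frac12\mathbb E(\xi-\xi')^2=1$,

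$$
\int_{\mathbb R}\mathbb E[\xi_{k,i}B_a(u)]\,du\le\frac{\sigma_k}{\max(i,n_0)} .
$$

Using $\sum_{a\ge m}\delta_a\le m^{-1/2}$, we conclude that

$$
\int_{\mathbb R}|b_k(u)|\,du\le\sigma_k\sum_{i\ge1}\max(i,n_0)^{-3/2}\le\frac{3\sigma_k}{\sqrt{n_0}} .\qquad∎
$$

**Proof of Theorem 4.** Given the offsets, the original procedure runs on translated distributions. The statistic $Z_k$ is the same whether it is computed from the shifted data and shifted mean or from the unshifted ones. Average over $u_k$ using Proposition 4, and then over the other offsets. This gives $|b_k|\le3\sigma_k/(\eta\sqrt{n_0})$.

With the offsets included in the initial seed, Algorithm 1 itself satisfies Exploit and IIO. Theorem 1 and $N_k\ge n_0$ give the bound on $d(Z_k)$.

If $n_0\to\infty$ and $\eta\sqrt{n_0}\to\infty$, then Theorem 2 applies to every sequence of procedures, horizons and distributions in the stated class. It gives $d(W_w)\to0$ along each such sequence, which is the asserted uniform convergence. ∎
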